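# A SHARP THRESHOLD FOR SUPERLINEAR CONVERGENCE OF A SMOOTHING TRUST REGION METHOD WITH LINE SEARCH FOR NCPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smoothing trust region method of Wang, Ma and Li for nonlinear complementarity problems, which backtracks along unsuccessful trial steps. Let $\alpha_1$ be its radius reduction factor and $\lambda$ its backtracking factor. Assume that the minimum radius imposed after successful steps is positive and that the acceptance threshold does not exceed the Armijo constant. We prove that Q-superlinear convergence is then guaranteed at all regular solutions if and only if $\alpha_1+\lambda\le1$. Whenever $\alpha_1+\lambda>1$, we construct a strongly monotone linear complementarity problem and an open set of starting points from which every trial step after the second fails and the error is of exact order $\alpha_1^k$. This holds for every exponent $p>1$ and every permitted choice of smoothing parameters, and it disproves the published local convergence theorem in this range. The threshold is the same if the subproblems are solved exactly, although in that case we construct only a single slow run, on a nonlinear problem.

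*Mathematics subject classification:* 90C33, 90C30.

*Key words:* Nonlinear complementarity problem, Trust region method, Line search, Superlinear convergence, Lower bound.

## 1. Introduction

Given a continuously differentiable map $F:R^n\to R^n$, the problem NCP(F) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

A standard approach rewrites (1.1) as a semismooth equation $\Phi(x)=0$ and applies a Newton-type method, possibly with smoothing [2, 3, 4]. When a trust region is used for globalization, fast local convergence depends on the Newton step eventually fitting inside it.

Jiang, Fukushima, Qi and Sun [5] secure this by starting from a radius of at least $\Delta_{\min}>0$ at each new iterate. They may have to solve several subproblems before the iterate moves. A smoothing trust region method for $P_0$-functions was given by Yang and Qi [6]. Wang, Ma and Li [1] use the generalized Fischer-Burmeister function [7] and adopt an idea of Nocedal and Yuan [8]: after a failed trial step, the method backtracks along that step with a factor $\lambda$ and multiplies the radius by $\alpha_1$. Theorem 5.1 of [1] asserts Q-superlinear convergence at regular solutions for all $\lambda,\alpha_1\in(0,1)$.

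The proof uses the inequality $\Delta_k\ge\Delta_{\min}$ [1, Lemma 5.4], which is guaranteed only after a successful step. Since the line search moves the iterate at unsuccessful steps too, the method might converge without ever triggering the reset. We show when this can happen.

- If $\Delta_{\min}>0$, convergence to a regular solution is either Q-superlinear or of exact order $\alpha_1^k$. The second case is impossible if $\alpha_1+\lambda\le1$ and the acceptance threshold $\eta_1$ is at most the Armijo constant $\sigma$. It is also impossible under strict complementarity (Theorem 4.1).
- If $\alpha_1+\lambda>1$, the second case occurs for the algorithm of [1] on a strongly monotone linear problem, from an open set of starting points. It persists under small perturbations of $F$ that preserve its value at the solution. Eight variables suffice when the radius expansion threshold $\eta_2$ is at most $13/16$ (Theorem 6.1).
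- If $\alpha_1+\lambda>1$, a slow run also exists with exact subproblem solutions (Theorem 6.2).

The experiments in [1] use $\Delta_{\min}=1$, $\eta_1<\sigma$ and $\alpha_1=\lambda=1/2$. They lie exactly on the boundary, where our positive result still applies.

The closest study of radius rules that we know is that of Rieussec and Bastin [9] for smooth minimization. There, fixed-factor rules keep the radius away from zero, while certain rules tied to a criticality measure need a side condition that depends on the problem. Our obstruction affects a fixed-factor rule with a reset, and its threshold does not depend on the problem.

Sections 2 and 3 recall the reformulation and the algorithm. Section 4 proves the positive results. Section 5 constructs a planar map with a cycle of period two, and Section 6 realizes this map by a complementarity problem. Section 7 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $JG$ is the Jacobian of $G$. We write $a\asymp b$ if $a/b$ stays between two positive constants.

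## 2. Reformulation and Preliminaries

Fix $p>1$. For $\mu\ge0$ put

$$\phi_\mu(a,b):=\|(a,b,\mu)\|_p-a-b,\qquad \Phi_{\mu,i}(x):=\phi_\mu(x_i,F_i(x)),\qquad \theta_\mu:=\tfrac12\|\Phi_\mu\|^2,$$

and write $\Phi:=\Phi_0$, $\theta:=\theta_0$. The zeros of $\Phi$ are the solutions of (1.1). Clearly

$$|\phi_\mu-\phi_{\mu'}|\le|\mu-\mu'|,\qquad \phi_\mu(a,b)\ge-b. \tag{2.1}$$

Away from the origin, $\phi_\mu(a,b)$ is a $C^1$ function of $(a,b,\mu)$ with bounded gradient, and homogeneity gives

$$\phi_\mu=a\,\partial_a\phi_\mu+b\,\partial_b\phi_\mu+\mu\,\partial_\mu\phi_\mu. \tag{2.2}$$

We call a solution $x^*$ *regular* if all matrices

$$\mathrm{diag}\{a_i-1\}+\mathrm{diag}\{b_i-1\}JF(x^*),\qquad (a_i,b_i)\in\partial\|\cdot\|_p\,(x_i^*,F_i(x^*)), \tag{2.3}$$

are nonsingular. This is the nonsingularity assumption of [1]. It holds if $JF(x^*)$ is positive definite, because a null vector $v$ of (2.3) satisfies $v_i(JF(x^*)v)_i\le0$ for all $i$.

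**Lemma 2.1.** *Let $x^*$ be a regular solution. As $(x,\mu)\to(x^*,0)$ with $\mu>0$, the matrix $J\Phi_\mu(x)$ and its inverse remain bounded, and*

$$\|\Phi_\mu(x)-J\Phi_\mu(x)(x-x^*)\|\le o(\|x-x^*\|)+\sqrt n\,\mu. \tag{2.4}$$

*In particular, $\|\Phi(x)\|\asymp\|x-x^*\|$ near $x^*$.*

*Proof.* The matrices $J\Phi_\mu(x)$ are bounded, and each of their limits has the form (2.3). If $(x_i^*,F_i(x^*))\ne0$, the $i$th component of (2.4) follows from continuous differentiability and $|\Phi_{\mu,i}(x^*)|\le\mu$. Otherwise it follows from (2.2), from $|\partial_\mu\phi_\mu|\le1$, and from $F_i(x)=\nabla F_i(x)^T(x-x^*)+o(\|x-x^*\|)$. Letting $\mu\downarrow0$ gives the last assertion. □

**Lemma 2.2.** *If $b>0$ and $\zeta:=\|(a,\mu)\|_p/b\le1$, then*

$$\begin{aligned}
\phi_\mu&=-a+O(\|(a,\mu)\|_p\,\zeta^{p-1}),&\qquad \partial_a\phi_\mu&=-1+O(\zeta^{p-1}),\\
\partial_b\phi_\mu&=-\tfrac{p-1}{p}\,\zeta^p\,(1+O(\zeta^p)),&\qquad \mu\,\partial_\mu\phi_\mu&=\mu^pb^{1-p}(1+O(\zeta^p)).
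\end{aligned}$$

*Proof.* Substitute $\|(a,b,\mu)\|_p=b(1+\zeta^p)^{1/p}$ into $\phi_\mu$ and its partial derivatives. □

## 3. Algorithm

The following is Algorithm 3.1 of [1]. Its parameters satisfy $\lambda,\eta,\alpha\in(0,1)$, $\sigma\in(0,\frac12)$, $\tau>0$, $0<\eta_1<\eta_2<1$, $0<\alpha_1<1<\alpha_2$ and $\Delta_0>\Delta_{\min}\ge0$. We write $J_k:=J\Phi_{\mu_k}(x^k)$ and $g_k:=\nabla\theta_{\mu_k}(x^k)$.

**Algorithm 3.1.** Given $x^0$, put $\beta_0:=\|\Phi(x^0)\|$ and $\mu_0:=\alpha\beta_0/(2\sqrt n)$. For $k=0,1,\dots$, as long as $\nabla\theta(x^k)\ne0$, perform the following steps.

**Step 1.** Compute a trial step $d^k$ for the subproblem

$$\min\ \Theta_k(d):=\tfrac12\|\Phi_{\mu_k}(x^k)+J_kd\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k.$$

Put $Ared_k:=\theta_{\mu_k}(x^k)-\theta_{\mu_k}(x^k+d^k)$, $Pred_k:=\Theta_k(0)-\Theta_k(d^k)$ and $\rho_k:=Ared_k/Pred_k$.

**Step 2.** If $\rho_k\ge\eta_1$, the iteration is *successful* and $t_k:=1$. Otherwise $t_k$ is the largest $t\in\{1,\lambda,\lambda^2,\dots\}$ with

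$$\theta_{\mu_k}(x^k+td^k)\le\theta_{\mu_k}(x^k)+\sigma t\,g_k^Td^k. \tag{3.1}$$

Put $x^{k+1}:=x^k+t_kd^k$.

**Step 3.** Put

$$\Delta_{k+1}:=\begin{cases}\alpha_1\Delta_k,&\rho_k<\eta_1,\\ \max\{\Delta_{\min},\Delta_k\},&\eta_1\le\rho_k<\eta_2,\\ \max\{\Delta_{\min},\alpha_2\Delta_k\},&\rho_k\ge\eta_2.\end{cases}$$

**Step 4.** If $x^{k+1}$ passes the test

$$\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\mu_k}(x^{k+1})\|\}, \tag{3.2}$$

put $\beta_{k+1}:=\|\Phi(x^{k+1})\|$ and choose

$$0<\mu_{k+1}\le\min\{\mu_k/2,\ \alpha\beta_{k+1}/(2\sqrt n),\ \chi(x^{k+1}),\ \theta(x^{k+1})\}. \tag{3.3}$$

Otherwise put $\beta_{k+1}:=\beta_k$. In that case $\mu_{k+1}:=\mu_k$, unless $\|\nabla\theta_{\mu_k}(x^{k+1})\|\le\tau\mu_k$, when one chooses

$$0<\mu_{k+1}\le\min\{\mu_k/2,\ (\|\Phi_{\mu_k}(x^k)\|-\|\Phi_{\mu_k}(x^{k+1})\|)/\sqrt n\}.$$

Here $\chi(x)>0$ is the explicit Jacobian consistency threshold from [1, (2.9)]. We need only that, for fixed $x$ and $F(x)$, it stays away from zero when $JF(x)$ ranges over a bounded set.

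For nonsingular $J_k$, let $d(\nu):=-(J_k^TJ_k+\nu I)^{-1}g_k$, so that $d_N^k:=d(0)$ is the Newton step. We consider two solvers for Step 1.

**(NY)** The solver of Nocedal and Yuan, used in [1]. Fix $\gamma>1$ and start from $\nu=0$. As long as $d=d(\nu)$ has $\|d\|>\Delta_k$, replace $\nu$ by

$$\nu+\frac{\|d\|^2}{d^T(J_k^TJ_k+\nu I)^{-1}d}\cdot\frac{\gamma\|d\|-\Delta_k}{\Delta_k}. \tag{3.4}$$

**(E)** Exact solution of the subproblem.

Both return $d(\nu)$ for some $\nu\ge0$, and both return $d_N^k$ if it is feasible. For singular $J_k$ we use only that the solvers produce descent directions [1, Lemma 3.1]. A *run* is an infinite sequence generated by the algorithm with any permitted choices in Step 4.

**Lemma 3.1.** *Once (3.2) has been passed, the current and all later iterates satisfy*

$$\mu_k\le\|\Phi(x^k)\|^2/(2\eta^2). \tag{3.5}$$

*If a run accumulates at a solution, then (3.2) is passed infinitely often and $\Phi(x^k)\to0$.*

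*Proof.* Step 4 maintains $\|\Phi(x^k)\|\ge\eta\beta_k$. Once (3.2) has been passed, it also maintains $\mu_k\le\beta_k^2/2$. This gives (3.5). If (3.2) were passed only finitely often, $\beta_k$ would be eventually constant, and no solution could be an accumulation point.

As in [1, Lemma 4.2], descent and (2.1) show that $\|\Phi_{\mu_k}(x^k)\|+\sqrt n\mu_k$ is nonincreasing. This quantity dominates $\|\Phi(x^k)\|$. By (3.5) it tends to zero along any subsequence converging to a solution. □

## 4. Local Convergence

In this section either solver may be used, and $\{x^k\}$ is a run that accumulates at a regular solution $x^*$. Put $e_k:=\|x^k-x^*\|$.

**Lemma 4.1.** *We have $x^k\to x^*$ and $d_N^k=x^*-x^k+o(e_k)$. Moreover, $\rho_k\to1$ along every subsequence on which $\|d^k\|/\|d_N^k\|\to1$.*

*Proof.* By Lemmas 2.1 and 3.1, $x^*$ is an isolated accumulation point. Along any subsequence converging to it,

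$$\|x^{k+1}-x^k\|\le\|d_N^k\|=O(\|\Phi_{\mu_k}(x^k)\|)\to0.$$

These two properties imply convergence of the whole sequence [10, Proposition 8.3.10]. Now $\mu_k=O(e_k^2)$ by (3.5). Hence (2.4) gives the formula for $d_N^k$, and also $\|\Phi_{\mu_k}(x^k)\|\asymp e_k$.

In an orthonormal eigenbasis of $J_k^TJ_k$, each coordinate of $d^k$ is that of $d_N^k$ multiplied by a number in $(0,1]$. Therefore

$$\|d_N^k-d^k\|^2\le\|d_N^k\|^2-\|d^k\|^2.$$

Along the stated subsequence we thus have $x^k+d^k-x^*=o(e_k)$. Both $\theta_{\mu_k}(x^k+d^k)$ and $\Theta_k(d^k)$ are then $o(e_k^2)$, so $\rho_k\to1$. □

**Theorem 4.1.** *Let $\Delta_{\min}>0$. For a run that accumulates at a regular solution $x^*$, exactly one of the following holds.*

(a) *Eventually all iterations are successful Newton steps, and $x^k\to x^*$ Q-superlinearly.*

(b) *Eventually all iterations are unsuccessful, and $e_k\asymp\alpha_1^k$.*

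*Alternative (a) holds if $\eta_1\le\sigma$ and $\alpha_1+\lambda\le1$. It also holds if $x^*+F(x^*)>0$.*

*Proof.* Suppose that $\|d_N^k\|\le\Delta_k$ for some sufficiently large $k$. By Lemma 4.1 this iteration is successful, and

$$\|d_N^{k+1}\|\le\|d_N^k\|\le\Delta_k\le\Delta_{k+1}.$$

Induction gives (a).

Otherwise $\Delta_k<\|d_N^k\|$ for all large $k$, so $\Delta_k\to0$. A successful iteration gives $\Delta_{k+1}\ge\Delta_{\min}$, so all late iterations are unsuccessful and $\Delta_{k+1}=\alpha_1\Delta_k$. Thus

$$(1-o(1))\Delta_k\le e_k\le\sum_{j\ge k}\Delta_j=\frac{\Delta_k}{1-\alpha_1},$$

which is (b). We now exclude this second case under each of the two hypotheses.

Let $\eta_1\le\sigma$ and $\lambda\le1-\alpha_1$. At an unsuccessful iteration,

$$Ared_k<\eta_1Pred_k\le-\sigma g_k^Td^k,$$

so $t_k\le\lambda$. Consequently, for large $k$,

$$e_k\le\lambda\|d^k\|+\frac{\lambda\alpha_1}{1-\alpha_1}\Delta_k\le(1-\alpha_1)\|d^k\|+\alpha_1\|d_N^k\|.$$

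Since $\|d^k\|\le\|d_N^k\|=(1+o(1))e_k$, we obtain $\|d^k\|/\|d_N^k\|\to1$. Lemma 4.1 gives $\rho_k\to1$, a contradiction.

Let $x^*+F(x^*)>0$. Then $J\Phi_\mu(x)$ is continuous near $(x,\mu)=(x^*,0)$, so $Ared_k-Pred_k=o(e_k\|d^k\|)$. The matrices $J_k^TJ_k+\nu I$, $\nu\ge0$, have bounded condition numbers, and $\|g_k\|\asymp e_k$. Hence $Pred_k\ge-\frac12g_k^Td^k\ge c\,e_k\|d^k\|$ for some $c>0$. Again $\rho_k\to1$, a contradiction. □

**Remark 1.** (i) The condition $\eta_1\le\sigma$ serves only to give $t_k\le\lambda$ at unsuccessful iterations. It can be dropped if the line search starts at $t=\lambda$.

(ii) Suppose that $\Delta_{k+1}$ is also raised to at least $\Delta_{\min}>0$ whenever (3.2) is passed. Then $\Delta_k\not\to0$ by Lemma 3.1, and the proof gives (a) for all values of the other parameters.

## 5. A Planar Model

From now on $\alpha_1+\lambda>1$. Our example has two essential coordinates $r$ and $s$, where $r$ is approximately the distance to the solution. We first construct the dynamics that the ratios $R=r/\Delta$ and $y=s/r$ will follow. Put

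$$\omega(R,f):=\begin{cases}\dfrac{1+f^2}{\gamma R+f^2}&\text{for (NY)},\\[2mm] 1/R&\text{for (E)},\end{cases}\qquad H:=\frac{\lambda\omega}{1-\lambda\omega},\qquad \bar\omega:=\frac{1-\alpha_1}{\lambda}.$$

Our assumption says precisely that $\bar\omega<1$.

For (NY), choose $\bar f>0$ with $\gamma\bar\omega<1+(1-\bar\omega)\bar f^2<\gamma$, and put $\bar R:=(1+(1-\bar\omega)\bar f^2)/(\gamma\bar\omega)$. Then $\bar R\bar\omega<1$. For (E), put $\bar f:=1$ and $\bar R:=1/\bar\omega$. In both cases $\bar R>1$ and $\omega(\bar R,\bar f)=\bar\omega$.

Let $\bar H:=(1-\alpha_1)/\alpha_1$ and $\bar y:=\bar H\bar f/2$. Since $\bar H<\bar\omega/(1-\bar\omega)$, we can fix $L$ with

$$\bar y<L<\frac{\bar\omega\bar f}{1-\bar\omega}-\bar y. \tag{5.1}$$

For a smooth function $f$, define

$$\mathcal T(R,y):=\Big(\frac{R(1-\lambda\omega)}{\alpha_1},\ y-Hf(y)\Big), \tag{5.2}$$

where $\omega$ and $H$ are evaluated at $(R,f(y))$. If $f(\pm\bar y)=\pm\bar f$, then $\mathcal T$ exchanges the two points $(\bar R,\pm\bar y)$.

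For (NY) we stabilize this cycle by giving $f$ different slopes at its two points. The idea comes from pole assignment by periodic output feedback [11].

**Lemma 5.1.** *There are numbers $j_+,j_-$ with the following property. If*

$$f(\pm\bar y)=\pm\bar f,\qquad f'(\pm\bar y)=j_\pm, \tag{5.3}$$

*then the points $(\bar R,\pm\bar y)$ have arbitrarily small compact neighborhoods $V_\pm$ such that:*

(i) *for (NY), $\mathcal T(V_\pm)\subset\operatorname{int}V_\mp$;*

(ii) *for (E), $V_\pm=\mathcal I\times Y_\pm$ are rectangles, the first component of $\mathcal T$ is $\bar R+(R-\bar R)/\alpha_1$, and the second maps $V_\pm$ into $\operatorname{int}Y_\mp$.*

*Proof.* (i) At $(\bar R,\bar f)$ we have $\partial_RH<0<\partial_fH$. Define the positive numbers

$$A_1:=-\frac{\bar R\,\partial_RH}{1+\bar H},\qquad A_2:=\frac{\partial_fH}{1+\bar H},\qquad A_3:=(1+\bar H)\bar f.$$

Note that $1-\lambda\omega=1/(1+H)$ and that $H$ is even in $f$. In the coordinates $(\log R,y)$, the Jacobians of $\mathcal T$ at the two points are therefore

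$$\mathcal D_\pm=\begin{pmatrix}1+A_1&\mp A_2j_\pm\\ \pm A_1A_3&1-(\bar H+A_2A_3)j_\pm\end{pmatrix}.$$

Take $j_+:=(1+A_1)/((1+A_1)\bar H+A_2A_3)$. Then $\det\mathcal D_+=0$ and $(\mathcal D_+)_{22}<0$. The trace of $\mathcal D_-\mathcal D_+$ is affine in $j_-$, with slope

$$A_1A_2A_3-(\bar H+A_2A_3)(\mathcal D_+)_{22}>0.$$

Choose $j_-$ so that this trace vanishes. Then $\mathcal D_-\mathcal D_+$ is nilpotent, so $\mathcal T^2$ is a contraction near $(\bar R,\bar y)$ in a suitable norm. Let $V_+$ be a small ball in that norm, and let $V_-$ be a sufficiently thin compact neighborhood of $\mathcal T(V_+)$.

(ii) The formula for the first component is immediate. Take $j_\pm:=1/\bar H$, and let $\mathcal I$ and $Y_\pm$ be centered intervals of half-lengths $t^2$ and $t$. On $V_\pm$ the second component is $\mp\bar y+O(t^2)$, which suffices for small $t$. □

**Example 1.** For (NY) with $\alpha_1=1/2$, $\lambda=3/4$ and $\gamma=3/2$, one can take $\bar f=1$, $\bar R=4/3$, $\bar y=1/2$, $L=1$, $j_+=5/7$ and $j_-=-61/16$.

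**Lemma 5.2.** *There are $a_i\in(0,1/L]$, $c_i>0$ and real $w_i$, $1\le i\le4$, such that the numbers $E_i:=c_ia_iw_i$ take both signs, $\sum_iE_i=\bar y$, and*

$$f(y):=\sum_{i=1}^4\frac{E_i|w_i|^p}{(1+a_iy)^p}-y \tag{5.4}$$

*satisfies (5.3).*

*Proof.* Suppose that a linear combination of the values and first derivatives at $\pm\bar y$ annihilates $(1+ay)^{-p}$ for all $a\in(0,1/L]$. Expansion in powers of $a$ shows that it annihilates every polynomial. By Hermite interpolation it is zero. Hence there are $a_i$ and real $\Gamma_i$, $1\le i\le4$, such that $\sum_i\Gamma_i(1+a_iy)^{-p}-y$ satisfies (5.3).

The sum equals $\pm(\bar y+\bar f)$ at $\pm\bar y$, so the $\Gamma_i$ take both signs. We can therefore choose $E_i$ with $\operatorname{sgn}E_i=\operatorname{sgn}\Gamma_i$ and $\sum_iE_i=\bar y$. If $\Gamma_i\ne0$, put $w_i:=\operatorname{sgn}(\Gamma_i)(\Gamma_i/E_i)^{1/p}$ and $c_i:=E_i/(a_iw_i)$. Otherwise put $w_i:=0$ and $c_i:=1$. □

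We fix these data. By (5.1), we can fix $V_\pm$ so small that on them

$$R>1,\qquad \omega<1,\qquad |y|<L,\qquad |y-Hf(y)|<L<\Big|y-\frac{\omega f(y)}{1-\omega}\Big|, \tag{5.5}$$

and also $R\omega<1$ in the case (NY).

## 6. Linear Convergence

Fix a dimension $n$ with

$$n\ge8,\qquad n>\frac{3\alpha^2}{2(1-\eta_2)}. \tag{6.1}$$

If $\eta_2\le13/16$, we may take $n=8$. Put $N:=n-2$, $a_5:=1/L$, $a_6:=-1/L$, and $w_i:=0$ for $5\le i\le N$.

For small $\varepsilon>0$, let

$$K:=\varepsilon^{-2/(p-1)},\qquad \delta:=\varepsilon^9/K,\qquad Q:=\exp(1/\varepsilon),\qquad h_i:=\begin{cases}\varepsilon^5,&i\le4,\\ \varepsilon^9,&5\le i\le N.\end{cases}$$

For $i\le4$, define $K_i\asymp K$ by $\frac{p-1}{p}K_i^{1-p}=c_i\varepsilon^2$. Put $K_5=K_6:=\varepsilon^{-9}K^{1/2}$. We use coordinates $\xi=(u_1,\dots,u_N,r,s)$ given by

$$x=x^*+S\xi,\qquad x^*:=(0,\dots,0,Q,Q)^T,\qquad S:=\mathrm{diag}(\delta h_1,\dots,\delta h_N,1,\varepsilon^6).$$

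With $\ell_i(\xi):=r+a_is+u_i-w_ir$, define an affine map by

$$\begin{aligned}
F^\varepsilon_i(x)&:=\delta h_iK_i\,\ell_i(\xi)\quad(i\le6),&\qquad F^\varepsilon_i(x)&:=Q+x_i\quad(6<i\le N),\\
F^\varepsilon_{n-1}(x)&:=\delta(r-\varepsilon^{10}w^Tu),&\qquad F^\varepsilon_n(x)&:=\delta\varepsilon^{12}s.
\end{aligned} \tag{6.2}$$

The point $x^*$ solves NCP($F^\varepsilon$). The first four components will steer the step according to (5.4). The next two will make the full step fail. The components $6<i\le N$ serve only to reduce $\mu_0$.

**Lemma 6.1.** *For small $\varepsilon$, the matrix $M:=JF^\varepsilon$ is positive definite.*

*Proof.* The components $6<i\le N$ form a separate identity block. On the other coordinates,

$$\delta^{-1}(S\xi)^TM(S\xi)=\sum_{i\le6}q_iu_i\ell_i(\xi)+r^2-\varepsilon^{10}r\,w^Tu+\varepsilon^{18}s^2,\qquad q_i:=\delta h_i^2K_i.$$

Here $q_i\asymp\varepsilon^{19}$ for $i\le4$, and $q_5=q_6=\varepsilon^{18}K^{-1/2}$. In the variables $\sqrt{q_i}\,u_i$, $r$ and $\varepsilon^9s$, all diagonal coefficients equal $1$. All mixed coefficients are $O(\varepsilon^{1/2}+K^{-1/4})$, and so tend to zero. □

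Let $\mathcal F_\varepsilon$ be the set of $C^1$ maps $F$ with $F(x^*)=F^\varepsilon(x^*)$ and

$$\sup_x\|JF(x)-M\|\le\min\{1/Q,\ \tfrac14\lambda_{\min}(M+M^T)\}.$$

Each such map is strongly monotone, and $x^*$ is its unique solution and is regular.

Write $\tilde\mu_i:=\mu/(\delta h_i)$. For a constant $C$ independent of $\varepsilon$, we consider pairs $(x,\mu)$ satisfying

$$\begin{gathered}
0<r\le C,\qquad |s|\le Cr,\qquad 0\le\mu\le C\delta r,\qquad h_i|u_i|\le Cr\quad(i\le N),\\
r+|u_i|+\tilde\mu_i\le C\ell_i(\xi)\quad(i\le6).
\end{gathered} \tag{6.3}$$

In the rest of this section, Landau symbols refer to $\varepsilon\downarrow0$. They are uniform over $F\in\mathcal F_\varepsilon$ and over (6.3), including arbitrarily small $r$. Put

$$W:=\sum_{i=1}^4E_i\,\frac{|u_i|^p+\tilde\mu_i^p}{\ell_i(\xi)^p}.$$

**Lemma 6.2.** *Let (6.3) hold, and let $\varepsilon$ be small.*

(i) *The matrix $J:=J\Phi_\mu(x)$ is nonsingular, and*

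$$\Phi_\mu(x)=-\delta(h_1u_1,\dots,h_Nu_N,r,0)^T+o(\delta r). \tag{6.4}$$

(ii) *Let $R:=r/\Delta\in[1+1/C,C]$ and $\omega:=\omega(R,W-s/r)$. For (NY), assume also that $R\omega\le1-1/C$. Then the trial step $d$ for the radius $\Delta$ satisfies*

$$\Phi_\mu(x)+Jd=-\delta(0,\dots,0,(1-\omega)r,0)^T+o(\delta r), \tag{6.5}$$

*and the coordinates $\xi'$ of $x+d$ are*

$$r'=(1-\omega)r+o(r),\qquad s'=s-\omega Wr+o(r),\qquad u_i'=w_ir'+(1+o(1))m_i+o(r). \tag{6.6}$$

*Here $m_i:=K_i^{1-p}\tilde\mu_i^p\ell_i(\xi)^{1-p}$ for $i\le6$, and $m_i:=0$ otherwise. In particular, $0\le m_i\le o(1)\tilde\mu_i$.*

*Proof.* Call a quantity negligible if it is $O(\varepsilon^j)$ for every $j$. All our scalings are bounded by powers of $1/\varepsilon$, so they preserve negligibility.

(a) *Values and linearization.* Replacing $F^\varepsilon$ by $F$ changes derivatives negligibly, and values by a negligible multiple of $r$. For $i>6$, one argument of $\phi_\mu$ is $Q+O(1)$. Apply Lemma 2.2, exchanging the arguments for the last two rows. Up to errors of the same kind, these rows of $\Phi_\mu$ are $-x_i$ for $6<i\le N$, and $-F_i^\varepsilon$ for $i>N$.

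For $i\le6$, Lemma 2.2 applies with

$$\zeta=(1+o(1))\frac{\|(u_i,\tilde\mu_i)\|_p}{K_i\ell_i(\xi)}=O(1/K_i).$$

This proves (6.4).

Let $D:=\mathrm{diag}(h_1,\dots,h_N,1,\varepsilon^{12})$ and $A:=-\delta^{-1}D^{-1}JS$. For any step $d=S(\xi'-\xi)$, define $z$ by $\Phi_\mu(x)+Jd=-\delta Dz$. Then $z$ is an affine function of $\xi'$ with linear part $A$. By (2.2) and Lemma 2.2,

$$\begin{aligned}
z_i&=(1+o(1))u_i'+\pi_i\ell_i(\xi')-(1+o(1))m_i&&(i\le6),\\
z_i&=u_i'&&(6<i\le N),\\
z_{n-1}&=r'-\varepsilon^{10}w^Tu',\qquad z_n=s',
\end{aligned}$$

up to negligible errors in $A$ and negligible multiples of $r$ in the constant terms. Here

$$\pi_i=(1+o(1))\,\frac{p-1}{p}K_i^{1-p}\,\frac{|u_i|^p+\tilde\mu_i^p}{\ell_i(\xi)^p}=o(1).$$

Thus $A=I+o(1)$, which completes (i). Since $h_im_i=o(r)$, inversion of these relations gives

$$u_i'=z_i+(1+o(1))m_i,\qquad r'=z_{n-1},\qquad s'=z_n, \tag{6.7}$$

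each up to an error $o(r+\|z\|)$.

(b) *Regularized steps.* Put $P:=\mathrm{diag}(h_1^2,\dots,h_N^2,1,\varepsilon^{12})$. The entries of $A$ found in (a) give

$$G:=P^{-1}A^TP=\begin{pmatrix}I&-w&0\\0&1&0\\b^T&0&1\end{pmatrix}+o(1),$$

where $b_i=\varepsilon^{-2}a_i\pi_i=O(1)$ for $i\le4$ and $b_i=0$ otherwise. Note that $b^Tw=W+o(1)$. Hence $G^{-1}$ is bounded, and

$$G^{-1}(0,v_1,v_2)=(v_1w,\ v_1,\ v_2-Wv_1)+o(|v_1|+|v_2|). \tag{6.8}$$

Let $\bar\nu$ range over a compact subset of $(0,\infty)$. The equation defining $d(\delta^2\bar\nu)$ is $A^TD^2z=\bar\nu S^2(\xi-\xi')$, that is,

$$(z_1,\dots,z_{n-1},\varepsilon^{12}z_n)=\bar\nu\,G^{-1}\big(\delta^2(u-u'),\ r-r',\ s-s'\big).$$

We have $\delta^2/h_i\to0$. By (6.7) and (6.8), up to errors $o(r+\|z\|)$ this system reads

$$z_i=\bar\nu w_i(r-z_{n-1})\ \ (i\le N),\qquad z_{n-1}=\bar\nu(r-z_{n-1}),\qquad s-z_n=W(r-z_{n-1}).$$

The matrix of the last system has a bounded inverse. Therefore $z=O(r)$ and

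$$z=\big((1-\omega)rw,\ (1-\omega)r,\ s-\omega Wr\big)+o(r),\qquad \omega=\frac1{1+\bar\nu}.$$

This proves (6.5), (6.6) and $\|d\|=\omega r+o(r)$ for this value of $\omega$.

(c) *The multiplier.* The Newton step $d_N$ has $z=0$. By (6.7), it has $r',s'=o(r)$ and $\|d_N\|=r+o(r)>\Delta$.

For (E), the monotonicity of $\|d(\nu)\|$ and part (b) give $\bar\nu=R-1+o(1)$, as required.

For (NY), (6.8) gives

$$\delta J^{-T}d_N=D^{-1}PG^{-1}P^{-1}S^2(\xi-\xi')=(0,\ r,\ s-Wr)+o(r).$$

Since $d_N^T(J^TJ)^{-1}d_N=\|J^{-T}d_N\|^2$, the first update (3.4) produces

$$\bar\nu=\frac{\gamma R-1}{1+(W-s/r)^2}+o(1).$$

Thus $1/(1+\bar\nu)=\omega(R,W-s/r)+o(1)$. The resulting step has length $(R\omega+o(1))\Delta<\Delta$, so the solver returns it. □

Denote the coordinates of $x^k$ by $(u^k,r_k,s_k)$, and put $R_k:=r_k/\Delta_k$ and $y_k:=s_k/r_k$. By Lemma 6.2(i) with $\mu=0$, the algorithm does not stop at any of the points considered below.

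**Lemma 6.3.** *There is a constant $C_1$ such that the following holds for every small $\kappa>0$ and all sufficiently small $\varepsilon$. Suppose that (3.5) holds, that $\Delta_k\le\alpha_2^2\Delta_0$, and that*

$$(R_k,y_k)\in V_+\cup V_-,\qquad \|u^k-r_kw\|\le\kappa r_k. \tag{6.9}$$

*Then $\rho_k<0$, $t_k=\lambda$, and (3.1) is strict at $t=\lambda$. Moreover,*

$$\|(R_{k+1},y_{k+1})-\mathcal T(R_k,y_k)\|\le C_1\kappa,\qquad \|u^{k+1}-r_{k+1}w\|\le\kappa r_{k+1}. \tag{6.10}$$

*Proof.* We omit the index $k$. Since $|y|<L$ on the compact sets $V_\pm$, we have $\ell_i(\xi)\asymp r$ for small $\kappa$. Thus (6.3) holds with $\mu=0$, and (6.4) gives $\|\Phi(x)\|=O(\delta r)$. By (3.5),

$$\tilde\mu_i=O(\delta r^2/h_i)=o(r).$$

Hence (6.3) also holds for the actual $\mu$, and

$$m_i=o(r),\qquad W-y=f(y)+O(\kappa)+o(1).$$

By the choice of $V_\pm$, Lemma 6.2(ii) applies. For $t\in\{1,\lambda\}$, the coordinates of $x+td$ satisfy

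$$\begin{gathered}
r(t)=(1-t\omega+o(1))r,\qquad \frac{s(t)}{r(t)}=y-\frac{t\omega}{1-t\omega}(W-y)+o(1),\\
u(t)-r(t)w=(1-t)(u-rw)+o(r).
\end{gathered} \tag{6.11}$$

Take $t=1$. By (5.5), for $i=5$ or $i=6$ we have $\ell_i(\xi')\le-cr$, with $c>0$ independent of $\varepsilon$. By (2.1),

$$\Phi_{\mu,i}(x+d)\ge-F_i(x+d)\ge\tfrac12c\,K^{1/2}\delta r.$$

On the other hand, $\|\Phi_\mu(x)\|=(1+o(1))\delta r$. Since $K\to\infty$, we get $\rho_k<0$, and (3.1) fails at $t=1$.

Take $t=\lambda$. By (5.5) and (6.11), the expansion (6.4) applies at $x+\lambda d$. Together with (6.5), it gives

$$\begin{aligned}
\theta_\mu(x+\lambda d)-\theta_\mu(x)&=-\delta^2r^2\big(\lambda\omega(1-\lambda\omega/2)+o(1)\big),\\
\lambda g^Td&=-\delta^2r^2\big(\lambda\omega+o(1)\big).
\end{aligned}$$

Since $1-\lambda\omega/2>1/2>\sigma$, inequality (3.1) holds strictly. Finally, (6.10) follows from (6.11), because $\Delta_{k+1}=\alpha_1\Delta_k$ and $(1-\lambda)/(1-\lambda\omega)$ is uniformly less than $1$. □

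The prescribed $\mu_0$ is too large for Lemma 6.3, so we reach (6.9) through two preliminary iterations. Since the $E_i$ take both signs, there is a positive vector $T=(T_1,\dots,T_N)$ with

$$\sum_{i=1}^4E_iT_i^{-p}=0.$$

By (6.1), after multiplying $T$ by a large constant we also have

$$\eta\|T\|>1,\qquad \frac{3\alpha^2(1+\|T\|^2)}{2n\|T\|^2}<1-\eta_2. \tag{6.12}$$

Let $\gamma':=\gamma$ for (NY) and $\gamma':=1$ for (E). For $\varrho>1$, put $r^\circ:=\Delta_0\big((1+\alpha_2)/\gamma'+\alpha_2^2\varrho\big)$ and define the open box

$$U(\varrho):=\{x:\ |r-r^\circ|<\varepsilon,\ \ |s-\bar yr^\circ|<\varepsilon,\ \ |h_iu_i-T_ir^\circ|<\varepsilon\ \ (i\le N)\}.$$

**Lemma 6.4.** *Let $\varrho$ range over a compact subset of $(1,\infty)$, and let $x^0\in U(\varrho)$. For small $\varepsilon$, we have $\rho_0,\rho_1>\eta_2$, the point $x^1$ passes (3.2), and*

$$\Delta_2=\alpha_2^2\Delta_0,\qquad (R_2,y_2)=(\varrho,\bar y)+o(1),\qquad u^2=r_2w+o(1).$$

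*The same holds if $\mu_1$ is replaced by $0$.*

*Proof.* At $x^0$ we have $\ell_i=(1+o(1))u_i^0$. By (6.4) with $\mu=0$,

$$\beta_0=(1+o(1))\,\delta r_0\sqrt{1+\|T\|^2}.$$

Thus $(x^0,\mu_0)$ satisfies (6.3), and $\tilde\mu_i/u_i^0=\bar\mu/T_i+o(1)$, where $\bar\mu:=\alpha\sqrt{1+\|T\|^2}/(2\sqrt n)$. It follows that

$$W=\sum_{i\le4}E_i(1+\bar\mu^pT_i^{-p})+o(1)=\bar y+o(1).$$

By Lemma 6.2, the trial point has $r'=r_0-\Delta_0/\gamma'+o(1)$ and $s'/r'=\bar y+o(1)$. It also has $u_i'\asymp\varepsilon^{-3}$ for $i\le4$, $u_i'\ge-o(1)$ for $i=5,6$, and $h_iu_i'=o(1)$ for all $i$. Hence it satisfies (6.3) with $\mu=0$.

At this point, passing from $\mu=0$ to $\mu_0$ changes each of the first six residuals by at most $\mu_0$, and the others negligibly. Therefore

$$\theta_{\mu_0}(x^0+d^0)-\Theta_0(d^0)\le3\mu_0^2+o(\delta^2),\qquad Pred_0\ge\tfrac12\delta^2r_0^2\|T\|^2+o(\delta^2).$$

By (6.12), $\rho_0>\eta_2$ and $\|\Phi(x^1)\|=\delta r_1+o(\delta)<\eta\beta_0$.

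Now (3.5) holds at $x^1$. There $\tilde\mu_i=o(1)$, $m_i=o(1)$ and $W=\sum_iE_i+o(1)=\bar y+o(1)$. Apply Lemma 6.2 with $\Delta_1=\alpha_2\Delta_0$. The next trial point has

$$r'=r_1-\alpha_2\Delta_0/\gamma'+o(1),\qquad s'/r'=\bar y+o(1),\qquad u'=r'w+o(1).$$

By (6.4) and (6.5), $\rho_1=1+o(1)$. The assertions follow from the definition of $r^\circ$. □

We can now prove the lower bound.

**Theorem 6.1.** *Fix $p>1$ and any parameters of Algorithm 3.1 with $\alpha_1+\lambda>1$. Use the solver (NY) with any $\gamma>1$, and let $n$ satisfy (6.1). For small $\varepsilon$, the affine map $F^\varepsilon$ is strongly monotone. For every $F\in\mathcal F_\varepsilon$, every $x^0$ in the open set $U(\bar R)$, and every permitted choice of smoothing parameters, the algorithm does not terminate and*

$$\rho_k<0,\qquad t_k=\lambda,\qquad \|x^k-x^*\|\asymp\alpha_1^k\qquad(k\ge2).$$

*Proof.* By Lemma 5.1(i), we can choose $\kappa$ so small that the closed $C_1\kappa$-neighborhood of $\mathcal T(V_\pm)$ lies in $V_\mp$. Then choose $\varepsilon$ small. Lemmas 6.4 and 3.1 give (6.9) for $k=2$, and (3.5) for all $k\ge1$. By Lemma 6.3 and induction, (6.9), $\rho_k<0$ and $t_k=\lambda$ hold for all $k\ge2$. Finally,

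$$\|x^k-x^*\|\asymp r_k=R_k\Delta_k\asymp\alpha_1^k.\qquad□$$

With exact steps the cycle is unstable in the direction of $R$, but a slow run still exists.

**Theorem 6.2.** *Fix $p>1$ and any parameters with $\alpha_1+\lambda>1$. Use the solver (E), and let $n$ satisfy (6.1). There are a strongly monotone $C^\infty$ map $F$ with solution $x^*$ and a run such that $\rho_k<0$, $t_k=\lambda$ and $\|x^k-x^*\|\asymp\alpha_1^k$ for $k\ge2$.*

*Proof.* (a) First apply Steps 1–3 to $F^\varepsilon$, with the prescribed $\mu_0$ and with $\mu_k=0$ for $k\ge1$. Start at the center of $U(\varrho)$, where $\varrho$ ranges over a compact interval slightly larger than $\mathcal I$. Take $\kappa$ small, and then $\varepsilon$ small.

As long as (6.9) persists, Lemmas 6.3 and 6.4 fix all decisions in Steps 2 and 3. Each subproblem is strictly convex, so the iterates depend continuously on $\varrho$. By Lemma 6.4, there is a compact interval $\mathcal I_2$ that $R_2$ maps onto $\mathcal I$ and on which (6.9) holds for $k=2$.

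Suppose that $\mathcal I_k$ has the same properties at index $k$. By Lemmas 5.1(ii) and 6.3, $y_{k+1}\in Y_+\cup Y_-$ on $\mathcal I_k$, and $R_{k+1}$ takes values on both sides of $\mathcal I$. Hence some compact subinterval $\mathcal I_{k+1}$ has these properties at index $k+1$. Any $\varrho\in\bigcap_k\mathcal I_k$ yields sequences $x^k,d^k$ with the asserted behavior.

(b) We now restore positive smoothing parameters without changing these sequences. Choose disjoint closed balls around the points $x^k$, $k\ge1$, that avoid $x^*$, the other iterates and the failed trial points. Let $\psi_k$ be a smooth function supported in the $k$th ball and equal to $1$ near $x^k$. Change only one component of $F^\varepsilon$, by setting

$$F_{n-1}(x):=F^\varepsilon_{n-1}(x)+\sum_{k\ge1}\psi_k(x)\,v_k^T(x-x^k),\qquad v_k\perp d^k. \tag{6.13}$$

This leaves unchanged the values of $F$ at all iterates and trial points. It also leaves unchanged the vectors $J\Phi_\mu(x^k)d^k$, for every $\mu$.

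Fix $k\ge1$, and put $\hat q:=\Phi_\mu(x^k)+J\Phi_\mu(x^k)d^k$. For $\mu=0$ and $v_k=0$, the vector $J\Phi_\mu(x^k)^T\hat q$ is a negative multiple of $d^k$. The perturbation adds to this vector the term

$$\hat q_{n-1}\,\partial_b\phi_\mu\big(x^k_{n-1},F_{n-1}(x^k)\big)\,v_k.$$

For small $\mu$, the scalar factor stays away from zero, by (6.5) and Lemma 2.2. So there is $v_k(\mu)\perp d^k$, tending to $0$ with $\mu$, for which $J\Phi_\mu(x^k)^T\hat q$ is again a negative multiple of $d^k$. Since $\|d^k\|=\Delta_k$, the step $d^k$ is then the unique solution of the new subproblem.

Choose $\hat\mu_k>0$ so small that the following hold for $0<\mu\le\hat\mu_k$.

1. The strict inequalities deciding Steps 2 and 3 at iteration $k$ persist.
2. $\|\nabla\theta_\mu(x^{k+1})\|>\tau\mu$, whatever $v_{k+1}$ is. This is possible because $\nabla\theta_\mu(x^{k+1})^Td^{k+1}$ does not depend on $v_{k+1}$ and is negative at $\mu=0$.
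3. With $v_k=v_k(\mu)$, the $k$th term of (6.13) has $C^k$-norm at most $2^{-k-2}\lambda_{\min}(M+M^T)$.

The point $x^1$ passes (3.2). Whenever a point $x^k$ passes this test, take $k'>k$ with $\|\Phi(x^{k'})\|\le\eta\|\Phi(x^k)\|$. Choose $\mu_k\le\min\{\hat\mu_k,\dots,\hat\mu_{k'}\}$ so small that (3.3) holds for every $v_k$ obeying the bound in property 3. By property 2, the smoothing parameter stays constant until (3.2) is next passed, which happens at $x^{k'}$ at the latest.

Thus $\mu_k\le\hat\mu_k$ for all $k\ge1$, and all choices comply with Step 4. Setting $v_k:=v_k(\mu_k)$ makes $\{x^k\}$ a run for $F$. By property 3, $F$ is $C^\infty$ and strongly monotone. □

Theorems 4.1, 6.1 and 6.2 together give the threshold.

**Corollary 6.1.** *Fix $p>1$, either solver, and parameters with $\Delta_{\min}>0$ and $\eta_1\le\sigma$. The following are equivalent.*

(i) *For every $n$ and every $C^1$ map $F$, every run that accumulates at a regular solution converges to it Q-superlinearly.*

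(ii) *Statement (i) holds for strongly monotone $C^\infty$ maps.*

(iii) $\alpha_1+\lambda\le1$.

*When (iii) fails, the largest value of $\limsup_k\|x^k-x^*\|^{1/k}$ over the runs in (i) is exactly $\alpha_1$.*

## 7. Conclusions

Backtracking saves subproblem solves, but at a degenerate solution it can keep the radius reset from being triggered again. For $\Delta_{\min}>0$ and $\eta_1\le\sigma$, this is possible exactly when $\alpha_1+\lambda>1$. With the Nocedal–Yuan solver it then happens from an open set of starting points. The additional reset in Remark 1(ii) removes the restriction at no extra cost per iteration.

Our examples are badly conditioned and concern asymptotic rates in exact arithmetic. We have not settled the range $\eta_1>\sigma$, $\alpha_1+\lambda\le1$ for the unmodified line search. We also do not know whether exact trial steps can give linear convergence from an open set of starting points.
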